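# The Price of a Finite Internal Model in Minimum-Power Output Containment Control of Single-Input Single-Output Linear Followers

Claude

*Autonomous unpublished manuscript*

## Summary

Containment protocols built on the regulator equations make each follower reproduce a signal of the leaders' model, although containment only asks it to approach the leaders' convex hull. This paper determines how much control power this restriction can waste. The follower is single-input single-output, has relative degree $r$, and has no mode or zero at the leaders' combination frequencies. The leaders have $d\ge2$ observable undamped modes.

An exact formula is derived for the worst-case ratio between the least power attainable with the leaders' model and the least power that containment requires. For one sinusoid and an integrator follower, the ratio is $\pi^2/8$. Larger internal models are considered next. If the leaders' frequencies are incommensurate, or if $r\le d-3$, the ratio is unbounded for every finite internal model. If they are commensurate and $r\ge d-1$, it is finite once the missing harmonics are added. For equally spaced frequencies, it is finite exactly when $r\ge d-1$. The case $r=d-2$ with commensurate but unequally spaced frequencies is left open.

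## 1 Introduction

In containment control, a group of followers must converge to the convex hull of several moving leaders [2,3]. The hull represents a safe region, so any motion inside it is acceptable. For heterogeneous linear followers, the standard solution uses cooperative output regulation [4,5]. Oscillator networks [6], optimal designs with active leaders [7] and leaders with undisclosed dynamics [8] have also been studied.

Mazouchi et al. [1] gave a protocol that needs only relative output measurements. One observer estimates the follower's state, and a second estimates a convex combination of the leaders' states, with weights fixed by the graph. The gains are then optimized to reduce the containment error and the control effort.

This optimization does not question the signal being tracked. For linear output synchronization, an internal model is necessary [9]. A contained follower, however, may move across the hull and use frequencies that no leader has. To our knowledge, the power that this can save has not been determined, nor has it been decided whether a larger internal model recovers the saving.

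This paper studies both questions for nonresonant single-input single-output followers and undamped leaders. The lower bounds apply to every protocol, linear or not, that achieves containment with bounded states and whose steady-state output has its frequencies in a prescribed finite set. They hold even if the protocol knows all models and initial states.

**The contributions are the following:**

1. The worst-case power ratio of the leaders' own model is given by an exact formula (Theorem 1), which is explicit for one sinusoid (Corollary 1).
2. Fixed convex combinations, as used in [1], lose an unbounded factor whenever $d\ge3$, even with the best weights (Proposition 1).
3. No finite internal model has a bounded ratio if the frequencies are incommensurate, if $r\le d-3$, or if they are equally spaced and $r\le d-2$ (Theorem 2).
4. For commensurate frequencies and $r\ge d-1$, an explicit finite model has a bounded ratio (Theorem 3).

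Several tools come from earlier work. Helly's theorem was applied to affine and polynomial selections by Behrends and Nikodem [10] and Wąsowicz [11]. Smooth selections with norm bounds were studied by Fefferman et al. [12]. Here a selection always exists, and the issue is to bound the least norm in a fixed finite-dimensional space, uniformly over all hulls. The test trajectories in Section 4 are truncated control-theoretic splines [13]. One step in Section 5 adapts the general position theorem for curves [14].

Section 2 collects preliminaries, and Section 3 formulates the problem. Section 4 treats the leaders' model, and Section 5 treats larger models. Examples and conclusions follow in Sections 6 and 7.

## 2 Preliminaries

### 2.1 Notations

For a finite set $\Theta=-\Theta\subset\mathbb R$, let $E_\Theta$ be the space of real functions
$$f(t)=\sum_{\nu\in\Theta}\hat f(\nu)e^{\mathrm i\nu t}.$$
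Its dimension is $|\Theta|$. Evaluation at time $t$ is written $\delta_t$. Real linear functionals are extended complex-linearly, and $\hat\mu(\nu)=\mu(e^{\mathrm i\nu\,\cdot})$.

The norm $\|h\|_{C^l}$ is the largest supremum norm of $h,h',\dots,h^{(l)}$. The convex hull and the set of nonnegative combinations are denoted by $Co$ and $\operatorname{cone}$. Finally, $a^+=\max(a,0)$.

### 2.2 Convexity and Interpolation

**Lemma 1** (Helly; see Rockafellar [15]). Consider a family of closed convex sets in an $n$-dimensional space, at least one of them bounded. If every $n+1$ or fewer have a common point, then all have a common point.

**Definition 1.** A compact interval is a *Chebyshev interval* for $E_\Theta$ if no nonzero member of $E_\Theta$ has $|\Theta|$ zeros in it, counted with multiplicity.

On such an interval, every Hermite interpolation problem with $|\Theta|$ conditions has a unique solution in $E_\Theta$.

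**Lemma 2.** For each $\Theta$ there is $\eta>0$ such that all intervals of length $\eta$ are Chebyshev intervals. If $\Theta=\{-N,-N+2,\dots,N\}$, any $\eta<\pi$ will do.

*Proof.* If the first claim failed, translation, normalization and Rolle's theorem would give in the limit a nonzero $f\in E_\Theta$ with $f^{(l)}(0)=0$ for all $l<|\Theta|$. The Vandermonde determinant excludes this. For the second claim, $e^{\mathrm iNt}f(t)$ is a polynomial of degree at most $N$ in $e^{2\mathrm it}$. ∎

## 3 Minimum-Power Output Containment Control

In this section, the power ratio is defined and reduced to a comparison of functions lying in the hull.

Containment constrains each follower separately, so one follower is considered and its index is dropped:
$$\dot x=Ax+Bu,\qquad y=Cx,\qquad u,y\in\mathbb R. \tag{1}$$
Its transfer function $G(s)=C(sI-A)^{-1}B$ has relative degree $r\ge1$. The leaders are
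$$\dot\omega_k=S\omega_k,\qquad y_k=D\omega_k,\qquad \omega_k\in\mathbb R^d,\quad k=1,\dots,m. \tag{2}$$

**Assumption 1.** $(A,B)$ is stabilizable and $(A,C)$ is detectable.

**Assumption 2.** $(S,D)$ is observable, and $S$ has $d\ge2$ distinct eigenvalues $\mathrm i\nu$, $\nu\in\Sigma\subset\mathbb R$.

The possible leader outputs then form the space $E=E_\Sigma$. The set $\Lambda$ of *combination frequencies* consists of all sums of an odd number of elements of $\Sigma$, with repetitions allowed. Equivalently, $\Lambda=\nu_1+\Lambda_0$, where $\nu_1\in\Sigma$ and $\Lambda_0$ is the group generated by the differences of elements of $\Sigma$.

**Assumption 3.** $A$ has no eigenvalue, and $G$ has no zero, in $\mathrm i\Lambda$.

Assumptions 1–3 are in force throughout. For a function with frequencies in $\Lambda$, put
$$g(\nu)=|G(\mathrm i\nu)|^2,\qquad \|f\|_G^2=\sum_{\nu\in\Lambda}\frac{|\hat f(\nu)|^2}{g(\nu)} .$$

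The set $\Sigma$ is *commensurate* if its elements are integer multiples of one number. Otherwise $\Lambda$ is dense in $\mathbb R$. In the commensurate case, the *harmonic completion* of $\Sigma$ is the finite set
$$\bar\Sigma=\Lambda\cap[-\max\Sigma,\max\Sigma].$$
It equals $\Sigma$ exactly when $\Sigma$ is equally spaced. In proofs for the commensurate case, time is rescaled so that $\Lambda_0=2\mathbb Z$. With $N=\max\Sigma$, this gives
$$\Lambda=N+2\mathbb Z,\qquad \bar\Sigma=\{-N,-N+2,\dots,N\},\qquad y_k(t+\pi)=(-1)^Ny_k(t). \tag{3}$$

**Definition 2.** A *configuration* is a finite set of leader outputs $y_1,\dots,y_m\in E$. Its hull is $H(t)=Co\{y_k(t)\}$. A *selection* is a function $h$ with $h(t)\in H(t)$ for all real $t$. A trajectory of (1) is *containing* if $u$ is locally square integrable, $x$ is bounded and $\operatorname{dist}(y(t),H(t))\to0$. Its *power* is
$$\limsup_{T\to\infty}\frac1T\int_0^Tu^2\,dt .$$

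**Definition 3.** A *model* is a finite set $\Theta=-\Theta$ containing $\Sigma$. For a given configuration, $J^*$ is the infimum of the power over all containing trajectories. The infimum over those with $y-f\to0$ for some $f\in E_\Theta$ is denoted by $J_\Theta$.

**Problem 1.** Find the *price* $\mathcal P(\Theta)$, the least constant such that $J_\Theta\le\mathcal P(\Theta)J^*$ for every configuration. The price is $\infty$ if no such constant exists.

**Remark 1.** If a linear time-invariant protocol achieves containment with a Hurwitz closed loop driven by (2), the follower's output converges to a member of $E$. Its power is therefore at least $J_\Sigma$. The same holds for any adaptive protocol that converges to a fixed convex combination of the leaders.

Power is also the leading term of the discounted index $V$ of [1]. If the tracking error vanishes and the mean of $u^2$ converges, then $\gamma V$ tends to the input weight times the power as the discount factor $\gamma$ tends to zero.

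**Remark 2.** The benchmark $J^*$ does not need absolute measurements. Under the graph assumption of Mazouchi et al., their relative-output observer [1, Lemma 2] gives an estimate $\xi$ with $\xi-x\to0$ exponentially, whatever the inputs. Suppose the leaders' model and initial states are relayed to the follower. It can then generate a containing trajectory $(x^\circ,u^\circ)$ and apply
$$u=u^\circ+K(\xi-x^\circ),\qquad A+BK\ \text{Hurwitz}.$$
Both $x-x^\circ$ and $u-u^\circ$ decay exponentially, so containment and power are preserved.

**Lemma 3.** For every model and every configuration,
$$J_\Theta=\min\{\|p\|_G^2:\ p\in E_{\Theta\cap\Lambda}\text{ is a selection}\}.$$

*Proof.* For such a $p$, let $u_p$ have coefficients $\hat p(\nu)/G(\mathrm i\nu)$. By Assumption 3, (1) has a bounded trajectory with input $u_p$, output $p$ and power $\|p\|_G^2$. This proves one inequality.

Conversely, take a containing trajectory with $y-f\to0$ and $f\in E_\Theta$. Let $\mathbb K$ be the compact group obtained as the closure of $\{(e^{\mathrm i\nu t})_{\nu\in\Theta}:t\in\mathbb R\}$. For $z\in\mathbb K$, let $f^z$ have coefficients $z_\nu\hat f(\nu)$. Every $z$ is a limit along times tending to $+\infty$. Hence $f^z(t)\in Co\{y_k^z(t)\}$ for all $t$.

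Let $\mathbb K_0$ be the subgroup on which all $z_\nu$ with $\nu\in\Sigma$ are equal. Their common value $\sigma(z)$ is $\pm1$, because $z_{-\nu}=\bar z_\nu$. Thus $\sigma(z)f^z$ is a selection for each $z\in\mathbb K_0$, and so is its Haar average $p$.

The character group of $\mathbb K$ is the group generated by $\Theta$, and $\mathbb K_0$ is the annihilator of $\Lambda_0$. By annihilator duality [16, Section 2.1], the character $\sigma(z)z_\nu$ is trivial on $\mathbb K_0$ exactly when $\nu-\nu_1\in\Lambda_0$. So $p$ is the part of $f$ with frequencies in $\Lambda$.

For $\nu\in\Theta\cap\Lambda$, multiply (1) by $e^{-\mathrm i\nu t}$ and average. Since $x$ is bounded,
$$\frac1T\int_0^Tue^{-\mathrm i\nu t}dt\to\frac{\hat p(\nu)}{G(\mathrm i\nu)}.$$
The means of $uu_p$ and $u_p^2$ therefore both tend to $\|p\|_G^2$. By the Cauchy–Schwarz inequality, the power of $u$ is at least $\|p\|_G^2$. ∎

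**Lemma 4.** Let $\Sigma$ be commensurate. If a containing trajectory has power $J<\infty$, there is a selection $h$ with frequencies in $\Lambda$ and $\|h\|_G^2\le J$. Its Fourier series converges absolutely, and
$$\|h\|_{C^{r-1}}\le c_0\|h\|_G, \tag{4}$$
where $c_0$ depends only on $G$ and $\Sigma$.

*Proof.* Put $\sigma=(-1)^N$ and define on $[0,\pi]$
$$(x_L,u_L)(t)=\frac1L\sum_{l=0}^{L-1}\sigma^l\,(x,u)(t+l\pi).$$
This pair solves (1), and $x_L(\pi)-\sigma x_L(0)=O(1/L)$. By convexity and (3),
$$\limsup_{L\to\infty}\frac1\pi\int_0^\pi u_L^2\,dt\le J,\qquad \operatorname{dist}(Cx_L(t),H(t))\to0 .$$

Along a subsequence, $x_L(0)$ converges and $u_L$ converges weakly, so $x_L$ converges pointwise. The limit extends to a trajectory $(\bar x,\bar u)$ that is multiplied by $\sigma$ under a shift by $\pi$. Its output $h$ is a selection, and $\hat h(\nu)=G(\mathrm i\nu)\hat{\bar u}(\nu)$ on $\Lambda$. Parseval's identity gives $\|h\|_G^2\le J$. Finally,
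$$\sum_\Lambda(1+|\nu|)^{r-1}|\hat h(\nu)|\le\|h\|_G\Big(\sum_\Lambda(1+|\nu|)^{2r-2}g(\nu)\Big)^{1/2},$$
and the last sum is finite because $g(\nu)=O(\nu^{-2r})$. ∎

## 4 The Exact Price of the Leaders' Model

In this section, it is shown that the worst hulls constrain the follower at a few instants and leave it free at all other times.

Give the dual space $E^*$ the Euclidean norm $|c|^2=\sum_{\nu\in\Sigma}|\hat c(\nu)|^2$. Let $\mathcal O\subset E^*$ be the closure of $\{\pm\delta_t:t\in\mathbb R\}$. This set is compact, and all its elements have length $\sqrt d$.

**Definition 4.** Let $\mu=\sum_{j=1}^k\lambda_j\delta_{t_j}$ with $k\ge1$ and all $\lambda_j\ne0$, and put $c_j=\operatorname{sgn}(\lambda_j)\delta_{t_j}\in E^*$. Then $\mu$ is a *gate measure* if the $c_j$ are linearly independent and
$$\operatorname{cone}\{c_1,\dots,c_k\}\cap\mathcal O=\{c_1,\dots,c_k\}.$$
For $X\subseteq\Lambda$, its energy on $X$ is
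$$\mathcal E_X(\mu)=\sum_{\nu\in X}g(\nu)\Big|\sum_{j=1}^k\lambda_je^{\mathrm i\nu t_j}\Big|^2 .$$

Every single atom is a gate measure. For $f$ with frequencies in $X$, the Cauchy–Schwarz inequality gives
$$\mu(f)^2\le\mathcal E_X(\mu)\|f\|_G^2. \tag{5}$$

**Lemma 5.** Let $\mu$ be a gate measure and let $0<Q<\mathcal E_\Lambda(\mu)$. There is one configuration of $d+1$ leaders such that, for every model $\Theta$,
$$J_\Theta>0\qquad\text{and}\qquad J_\Theta\ge\frac{Q}{\mathcal E_{\Theta\cap\Lambda}(\mu)}\,J^* .$$

*Proof.* Choose a model $X\subset\Lambda$ with $\mathcal E_X(\mu)>Q$, and set
$$h(t)=\sum_{\nu\in X}g(\nu)\overline{\hat\mu(\nu)}\,e^{\mathrm i\nu t}.$$
Then $\mu(h)=\|h\|_G^2=\mathcal E_X(\mu)$.

Write each $\nu\in X$ as a sum of an odd number of frequencies $\nu'\in\Sigma$. In the formula for $h$, replace $e^{\mathrm i\nu t}$ by the product of the corresponding numbers $\hat c(\nu')$, and take the real part. This gives an odd polynomial $Y$ on $E^*$ with $Y(\pm\delta_t)=\pm h(t)$.

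For $\varepsilon>0$, consider the nonempty open set
$$\mathcal W=\{f\in E:\ c_j(f)>Y(c_j)-\varepsilon,\ j=1,\dots,k\}.$$
For every $c\in\mathcal O$, some $f\in\mathcal W$ satisfies $c(f)<Y(c)$. If $c$ is one of the $c_j$, this follows from linear independence. Otherwise $c\notin\operatorname{cone}\{c_j\}$, and Farkas' lemma gives $v\in E$ with $c(v)<0$ and all $c_j(v)\ge0$. A large multiple of $v$ can then be added to any point of $\mathcal W$.

The inequality $c(f)<Y(c)$ is open in $c$, so finitely many $f\in\mathcal W$ serve for all $c\in\mathcal O$. Taking $c=\pm\delta_t$ shows that $h$ lies in their hull at every time.

These finitely many points lie in a simplex with vertices in $\overline{\mathcal W}$. To see this, choose affine coordinates $(a,b)\in\mathbb R^k\times\mathbb R^{d-k}$ in which $\mathcal W=\{a>0\}$. Let $b_0,\dots,b_{d-k}$ be the vertices of a simplex surrounding the origin of $\mathbb R^{d-k}$, with $b_0=0$ if $k=d$. For large $R$, the vertices $(Re_j,0)$ and $(0,Rb_l)$ suffice, where the $e_j$ are the unit vectors.

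Take these $d+1$ vertices as leaders. Then $h$ is a selection, so $J^*\le\mathcal E_X(\mu)$. Every selection $p$ satisfies $\mu(p)\ge\mathcal E_X(\mu)-\varepsilon\sum_j|\lambda_j|$. For small $\varepsilon$, the right side is at least $(Q\,\mathcal E_X(\mu))^{1/2}$. Lemma 3 and (5) now give
$$J_\Theta\ge\frac{Q\,\mathcal E_X(\mu)}{\mathcal E_{\Theta\cap\Lambda}(\mu)},$$
which proves both claims. ∎

**Theorem 1.** Under Assumptions 1–3,
$$\mathcal P(\Sigma)=\sup_\mu\frac{\mathcal E_\Lambda(\mu)}{\mathcal E_\Sigma(\mu)}, \tag{6}$$
where $\mu$ ranges over the gate measures. Configurations of $d+1$ leaders suffice to approach this value.

*Proof.* Lemma 5 gives the lower bound. If $\Sigma$ is incommensurate, then $\Lambda$ is dense and $\mathcal E_\Lambda(\delta_0)=\sum_\Lambda g(\nu)=\infty$, so both sides are infinite.

Let $\Sigma$ be commensurate. Then $\mathcal O=\{\pm\delta_t:t\in\mathbb R\}$. Fix a configuration and a containing trajectory of finite power $J$, and let $h$ be given by Lemma 4. Put $\beta(c)=\min_kc(y_k)$ for $c\in E^*$. This function is superadditive and positively homogeneous.

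For $\varepsilon>0$, let $f_\varepsilon$ minimize $\|f\|_G$ over $f\in E$ subject to
$$c(f)\ge\beta(c)-\varepsilon\qquad\text{for all }c\in\mathcal O. \tag{7}$$
Suppose $f_\varepsilon\neq0$, and let $\mathcal A\subset\mathcal O$ be the compact set of active constraints. Since $c(y_1-f_\varepsilon)\ge\varepsilon$ on $\mathcal A$, the set $\operatorname{cone}\mathcal A$ is closed.

The functional $\ell=\langle f_\varepsilon,\cdot\rangle_G$ belongs to this cone. Otherwise, separation gives $v$ with $\ell(v)<0$ and $c(v)\ge0$ on $\mathcal A$. Adding a small multiple of $y_1-f_\varepsilon$ to $v$ would give a feasible descent direction.

By Carathéodory's theorem, $\ell=\sum_j\alpha_jc_j$, where $\alpha_j>0$ and the $c_j=\sigma_j\delta_{t_j}\in\mathcal A$, $\sigma_j=\pm1$, are linearly independent. We claim that $\mu=\sum_j\alpha_j\sigma_j\delta_{t_j}$ is a gate measure.

Suppose that $c=\sum_j\theta_jc_j\in\mathcal O$, with all $\theta_j\ge0$, differs from every $c_j$. All these vectors have the same length, so the strict triangle inequality gives $\sum_j\theta_j>1$. Hence
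$$c(f_\varepsilon)=\sum_j\theta_j\big(\beta(c_j)-\varepsilon\big)<\beta(c)-\varepsilon,$$
contrary to (7). This proves the claim.

Since $\mu$ equals $\ell$ on $E$, we have $\mathcal E_\Sigma(\mu)=\|f_\varepsilon\|_G^2$. Since $h$ is a selection,
$$\mu(h)\ge\sum_j\alpha_j\beta(c_j)\ge\ell(f_\varepsilon)=\|f_\varepsilon\|_G^2 .$$
Together with (5), these relations yield
$$\|f_\varepsilon\|_G^2\le\frac{\mathcal E_\Lambda(\mu)}{\mathcal E_\Sigma(\mu)}\,J .$$
Thus $\|f_\varepsilon\|_G^2$ is at most $J$ times the supremum in (6), and this is trivially true if $f_\varepsilon=0$.

Finally, $\|f_\varepsilon\|_G\le\|y_1\|_G$, and every limit point of $f_\varepsilon$ as $\varepsilon\to0$ is a selection. Apply Lemma 3 and let $J$ decrease to $J^*$. ∎

**Corollary 1.** If $\Sigma=\{\pm\nu\}$, then
$$\mathcal P(\Sigma)=\sum_{l=1,3,5,\dots}\frac{|G(\mathrm il\nu)|^2}{|G(\mathrm i\nu)|^2}. \tag{8}$$
This equals $\pi^2/8$ for $G=1/s$ and $\pi^4/96$ for $G=1/s^2$.

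*Proof.* Here $\mathcal O$ is a full circle in the plane $E^*$, so every gate measure has one atom. The set $\Lambda$ consists of the odd multiples of $\nu$. ∎

The observer of [1] generates only fixed convex combinations of the leaders. By the last part of the proof of Lemma 3, the best possible weights give the power
$$J_{\rm fix}=\min\{\|p\|_G^2:p\in Co\{y_1,\dots,y_m\}\}.$$

**Proposition 1.** If $d=2$, then $J_{\rm fix}=J_\Sigma$, so (8) is also the exact price of fixed weights. If $d\ge3$, some configuration has $J^*=0<J_{\rm fix}$.

*Proof.* A selection $p\in E$ satisfies $c(p)\ge\min_kc(y_k)$ on $\mathcal O$. If $d=2$, this extends to all of $E^*$ by scaling, so $p\in Co\{y_k\}$.

If $d\ge3$, choose a nonzero $c_*\in E^*$ with $\hat c_*(\max\Sigma)=0$. No element of $\mathcal O$ is a multiple of $c_*$. The covering argument of Lemma 5, with $Y=0$ and $\mathcal W=\{f:c_*(f)>1\}$, gives finitely many leaders in $\mathcal W$ for which zero is a selection. All their convex combinations lie in $\mathcal W$, so $J_{\rm fix}>0$. ∎

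## 5 Larger Internal Models

In this section, the follower may add any finite set of frequencies to those of the leaders. The cases where this cannot bound the loss are treated first.

### 5.1 Unbounded Price

**Theorem 2.** Let Assumptions 1–3 hold, together with one of the following:

- (a) $\Sigma$ is incommensurate;
- (b) $r\le d-3$;
- (c) $\Sigma$ is equally spaced and $r\le d-2$.

Then $\mathcal P(\Theta)=\infty$ for every model $\Theta$, and $d+1$ leaders suffice.

Suppose in addition that $\Sigma$ is commensurate or that $G$ has no imaginary pole. Then, for all $M$ and $\kappa$, one configuration satisfies $J_\Theta>\kappa J^*$ for every model with $|\Theta|\le M$.

*Proof.* In case (a), $\mathcal E_\Lambda(\delta_0)=\infty$, while $\mathcal E_{\Theta\cap\Lambda}(\delta_0)$ is finite. If $G$ has no imaginary pole, the latter is at most $|\Theta|\sup g<\infty$. Both claims follow from Lemma 5.

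Now let $\Sigma$ be commensurate and put $k=r+1$. Call distinct points $t_1,\dots,t_k$ *good* if the $\delta_{t_j}$ are independent in $E^*$ and their span contains no $\delta_t$ other than the $\pm\delta_{t_j}$. We show that good points exist in every neighborhood of zero.

In case (c), $k+1\le d$. By Lemma 2, any $d$ evaluations at points distinct modulo $\pi$ are independent. So any $k$ distinct points near zero are good.

In case (b), $k+2\le d$. Take distinct $t_j$ inside a Chebyshev interval around zero. If they are not good, then
$$\Phi(t_1,\dots,t_k,t,\theta)=\delta_t-\sum_j\theta_j\delta_{t_j}=0$$
for some $t$ and $\theta$. At least two coefficients $\theta_a,\theta_b$ are nonzero, since all evaluations have the same length.

Let $\delta'_t$ denote evaluation of the derivative. At such a zero, the partial derivatives of $\Phi$ include nonzero multiples of
$$\delta_{t_1},\dots,\delta_{t_k},\ \delta'_{t_a},\ \delta'_{t_b}.$$
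These $k+2$ functionals are independent by Hermite interpolation. The zeros in question therefore lie locally in manifolds of dimension $(2k+1)-(k+2)=k-1$. Their projection onto $(t_1,\dots,t_k)$ has measure zero, so almost every choice is good.

For good points, let $\mu$ be $r!$ times the divided difference at $t_1,\dots,t_{r+1}$. It is a gate measure. By the Hermite–Genocchi formula, $\mu(f)$ is an average of $f^{(r)}$ over the interval spanned by the points. Hence $|\hat\mu(\nu)|\le|\nu|^r$, and $\hat\mu(\nu)\to(\mathrm i\nu)^r$ as the points tend to zero.

Since $g(\nu)\nu^{2r}$ has a finite positive limit as $|\nu|\to\infty$,
$$\mathcal E_{\Theta\cap\Lambda}(\mu)\le|\Theta|\sup_{\nu\in\Lambda}g(\nu)\nu^{2r}<\infty,$$
uniformly in the points. On the other hand, Fatou's lemma gives
$$\liminf\mathcal E_\Lambda(\mu)\ge\sum_{\nu\in\Lambda}g(\nu)\nu^{2r}=\infty .$$
Lemma 5 proves both claims. ∎

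**Remark 3.** The second claim means that a model of bounded order fails even when its frequencies are chosen after the leaders' initial states are known.

**Remark 4.** Two leaders suffice in case (c) and in Corollary 1. Extend the gate times to $N=d-1$ points distinct modulo $\pi$, and put $v(t)=\prod_{j=1}^N\sin(t-t_j)\in E$. Let $f_0\in E$ interpolate the function $h$ of Lemma 5 at these points. Then $|h-f_0|\le R|v|$ for some $R$. For the leaders $f_0\pm Rv$, the function $h$ is a selection, and every selection agrees with $h$ at the gates.

### 5.2 Bounded Price

Interpolation at $n$ nearby points normally needs control of $n-1$ derivatives. The next lemma saves one derivative by using the fact that the leaders belong to the interpolating space.

**Lemma 6.** Let $\Theta\subset\Lambda$ be a model with $n=|\Theta|$. Suppose that intervals of length $L+\rho$, where $L,\rho>0$, are Chebyshev intervals for $E_\Theta$. There is a constant $\kappa$, depending only on $\Theta,G,L,\rho$, with the following property.

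For every configuration, every selection $h\in C^{n-2}$ and all $t_1,\dots,t_n$ in an interval of length $L$, some $f\in E_\Theta$ satisfies
$$f(t_j)\in H(t_j)\quad(j=1,\dots,n),\qquad \|f\|_G\le\kappa\|h\|_{C^{n-2}}.$$

*Proof.* After a translation, and adding points if necessary, assume that the $t_j$ are distinct points of $[0,L]$. Put $t_0=L+\rho$. For $a=1,\dots,n$, let $f_a\in E_\Theta$ interpolate $h$ at $t_0$ and at the $t_j$ with $j\ne a$.

The function $f_a$ is determined by $h(t_0)$ and by divided differences of $h$ of orders $0,\dots,n-2$. These data are bounded by $\|h\|_{C^{n-2}}$. The matrix of this interpolation problem is continuous in the nodes on the compact set $[0,L]^{n-1}$. By the Chebyshev property, it is invertible there, including where nodes coincide. Hence $\|f_a\|_G\le\kappa\|h\|_{C^{n-2}}$ with a uniform $\kappa$.

On $E_\Theta$ we have $\delta_{t_0}=\sum_{j=1}^n\theta_j\delta_{t_j}$. Every $\theta_j$ is nonzero, because any $n$ of these evaluations are independent. Put
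$$\Delta=h(t_0)-\sum_j\theta_jh(t_j).$$
Applying the relation to $f_a$ gives $\theta_a(f_a-h)(t_a)=\Delta$. If $\Delta=0$, take $f=f_1$.

Otherwise, choose a fixed convex combination $p$ of the leaders with $p(t_0)=h(t_0)$. Since $p\in E_\Theta$, the numbers $e_j=\theta_j(p-h)(t_j)$ sum to $\Delta$. Define
$$w_j=\frac{(e_j/\Delta)^+}{\sum_l(e_l/\Delta)^+},\qquad f=\sum_jw_jf_j .$$
The denominator is at least one, so $\theta_j(f-h)(t_j)=w_j\Delta$ lies between $0$ and $e_j$. Thus $f(t_j)$ lies between $h(t_j)$ and $p(t_j)$, and both belong to $H(t_j)$. The norm bound holds because $f$ is a convex combination of the $f_j$. ∎

**Theorem 3.** Let Assumptions 1–3 hold. If $\Sigma$ is commensurate and $r\ge d-1$, then $\mathcal P(\bar\Sigma)<\infty$.

*Proof.* Take a containing trajectory of finite power $J$ and the selection $h$ of Lemma 4. Since $d-2\le r-1$, (4) gives $\|h\|_{C^{d-2}}\le c_0\sqrt J$. All constants below depend only on $G$ and $\Sigma$.

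*Step 1: local selections.* Take $\eta$ from Lemma 2 for $E$, and apply Lemma 6 with $\Theta=\Sigma$ and $L=\rho=\eta/2$. For an interval $I$ of length $L$, consider the following closed convex subsets of $E$:
$$\{f:\|f\|_G\le\kappa c_0\sqrt J\},\qquad \{f:f(t)\in H(t)\}\quad(t\in I).$$
Any $d+1$ of them meet. If the ball is among them, this is Lemma 6. Otherwise any leader is a common point. By Lemma 1, some $f_I$ in the ball satisfies $f_I(t)\in H(t)$ on $I$. By (3), this holds on $I+\pi\mathbb Z$.

*Step 2: a smooth selection.* Fix a finite, nonnegative, smooth, $\pi$-periodic partition of unity $\phi_l$, with each $\phi_l$ supported in a set $I_l+\pi\mathbb Z$ of this kind. Since $H(t)$ is convex, $\tilde h=\sum_l\phi_lf_{I_l}$ is a selection. All norms on $E$ are equivalent, so $\|\tilde h\|_{C^{N-1}}\le c_1\sqrt J$.

*Step 3: a selection in $E_{\bar\Sigma}$.* Put $n=N+1=|\bar\Sigma|$. For $f\in E_{\bar\Sigma}$, the condition $f(t)\in H(t)$ depends only on $t$ modulo $\pi$. Any $n$ points have representatives in an interval of length $\pi-\pi/n$.

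Apply Lemma 6 to $\tilde h$ with $\Theta=\bar\Sigma$, $L=\pi-\pi/n$ and $\rho=\pi/(2n)$. Its hypothesis holds by Lemma 2. The argument of Step 1, now over all real $t$, gives a selection $f\in E_{\bar\Sigma}$ with $\|f\|_G\le c_2\sqrt J$. By Lemma 3, $J_{\bar\Sigma}\le c_2^2J^*$. ∎

Theorems 2 and 3 together give the exact threshold for equally spaced frequencies.

**Corollary 2.** Let Assumptions 1–3 hold and let $\Sigma$ be equally spaced. If $r\ge d-1$, the leaders' own model has the finite price (6). If $r\le d-2$, every model has infinite price, already with two leaders.

## 6 Numerical Examples

In this section, both sides of the threshold are illustrated. All values are obtained in closed form.

**Example 1.** Let $G=1/s$, and let the two leaders be $\cos t\pm\sin t$. Their convex combinations are $\cos t+a\sin t$ with $|a|\le1$. These have power $(1+a^2)/2$, so $J_\Sigma=1/2$.

Consider the $2\pi$-periodic triangular wave equal to $h(t)=1-2|t|/\pi$ on $[-\pi,\pi]$. On $[0,\pi/2]$,
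$$0\le\cos t-h(t)\le 2t/\pi\le\sin t,$$
so $h$ is a selection by symmetry. Its power is $4/\pi^2$, which gives the ratio $\pi^2/8\approx1.234$. By Corollary 1, this wave is optimal, and no configuration gives a larger ratio.

**Example 2.** Let $G=1/(s+1)$ and $\Sigma=\{0,\pm1\}$, so that $r=1$ and $d=3$. For small $\tau>0$, take the leaders
$$\sin t\pm R(\cos t-\cos\tau).$$
They meet at $t=\pm\tau$, where they equal $\pm\sin\tau$. A selection $a+b\cos t+c\sin t$ must therefore have $c=1$. Its power is $a^2+b^2+c^2$, so $J_\Sigma=1$.

Let $h$ be the $2\pi$-periodic piecewise linear function through the meeting points. The difference $h-\sin t$ is Lipschitz and vanishes at the simple zeros of $\cos t-\cos\tau$. Hence $h$ is a selection for large $R$. Its power is
$$\sin^2\tau\left(\frac1{\tau(\pi-\tau)}+\frac13\right).$$
At $\tau=0.1$ this is about $0.0361$, so $J_\Sigma/J^*>27$. As $\tau\to0$, this lower bound on the ratio is asymptotic to $\pi/\tau$. For the follower $1/(s+1)^2$, in contrast, Theorem 3 bounds the ratio over all configurations.

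Table 1 lists the consequences for some common leaders, under Assumptions 1–3.

**Table 1.** Existence of a finite internal model with finite price.

| Leader frequencies $\Sigma$ | Such a model exists |
|---|---|
| $\{\pm1\}$ | always |
| $\{0,\pm1\}$ | exactly when $r\ge2$ |
| $\{\pm1,\pm3\}$ | exactly when $r\ge3$ |
| $\{0,\pm1,\dots,\pm L\}$ | exactly when $r\ge2L$ |
| $\{\pm1,\pm\sqrt2\}$ | never |

## 7 Conclusions

The control power lost by regulator-based containment protocols was studied for nonresonant single-input single-output followers and undamped leaders. The worst-case ratio for the leaders' model was expressed exactly through measures with at most $d$ atoms. Fixed convex combinations are within a finite factor of the optimum for $d=2$, and not for $d\ge3$.

A finite internal model bounds the loss when the frequencies are commensurate and $r\ge d-1$. None does when they are incommensurate or when $r\le d-3$. For equally spaced frequencies, the threshold is exactly $r=d-1$. The case $r=d-2$ with commensurate but unequally spaced frequencies was not decided, and vector outputs were not treated.
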